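\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{\textbf{Approximation to a prescribed accuracy by networks of width
three with $6M+3$ features on $M$-dimensional compact spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep networks that receive a point of a compact space through
finitely many continuous features. The known width bounds for such networks
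grow with the dimension of the space. We show that this growth disappears when
the features may depend on the required accuracy, although not on the target.
For every compact class of real functions on a compact Hausdorff space of
dimension $M$ and every $\varepsilon>0$, there are $6M+3$ features from which
ReLU networks of width three approximate the whole class uniformly within
$\varepsilon$. For $m\ge2$ outputs, width $m+1$ and $(m+1)(2M+1)$ features
suffice. This width is optimal on the cube $[0,1]^d$ when $2\le m\le d$: at
width $m$, the best $n$ features leave an error of order $n^{-1/d}$ on the
Lipschitz class. We also prove that, for Lipschitz features on the cube, the
dependence on the accuracy is necessary. No finite family of them gives density
at a width below $d$, for any continuous activation.
\end{abstract}

\section{Introduction}

Neural networks are often applied to a representation of the input that has
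been computed in advance. One representation then serves many targets, and only
the network placed on top of it changes. Such a model has two natural measures
of size: the number of features in the representation, and the width of the
network.

Ismailov \cite{Ism} studied this model for inputs from a topological space. We
recall his definition. A network with activation $\sigma$ is a map
$\Phi=T_l\circ\sigma\circ\cdots\circ\sigma\circ T_0$, where $l\ge1$, the maps
$T_i$ are affine, and $\sigma$ is applied to each coordinate. Its width is the
largest size of a hidden layer. Throughout, $\sigma$ is continuous, $|\cdot|$
is the Euclidean norm, $\|\cdot\|$ is the uniform norm, and ReLU is the
function $t_+=\max\{t,0\}$.

\begin{definition}[Networks based on a feature map]
For a compact space $X$ and a continuous map $F:X\to\R^n$, the class
$\mathcal N^{(k,m)}(X,\sigma;F)$ consists of the compositions $\Phi\circ F$,
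where $\Phi:\R^n\to\R^m$ is a network of width at most $k$ and of any depth.
\end{definition}

By \cite[Theorem~3.1]{Ism}, if the maps $u\circ F$ with continuous $u$ are
dense in $C(X;\R^m)$, then so are the networks of width $n+m+2$. On a product
of compact metric spaces whose dimensions add up to $M$, the $2M+1$ inner
functions of Ostrand \cite{Ost} give width $2M+m+3$
\cite[Theorem~3.3]{Ism}. Both results hold for the activations that we call
\emph{admissible}: those that are nonaffine and differentiable near some point,
with a derivative that is continuous and nonzero at that point.

\medskip
\noindent
\textbf{Width and the number of features.}
In these theorems the dimension enters both measures of size. To see whether it
has to, we use the following analogue of the Kolmogorov $n$-width.

\begin{definition}[Error of the best $n$ features]
For a class $\G\subset C(X;\R^m)$ put
\[
E(\G;F,k)=\sup_{g\in\G}\ \inf_{H\in\mathcal N^{(k,m)}(X,\sigma;F)}\|g-H\|,
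\qquad
E_{n,k}(\G)=\inf_{F\in C(X;\R^n)}E(\G;F,k).
\]
We define $E_{n,\infty}(\G)$ in the same way, with $H$ ranging over all maps
$u\circ F$, $u\in C(\R^n;\R^m)$.
\end{definition}

The features are thus chosen before the target. For a compact metric space, the
main example of a class is the set $\mathcal L_m$ of $1$-Lipschitz maps
$g:X\to\R^m$ with $\|g\|\le1$, which is compact.

There are two evident ways to approximate $\mathcal L_1$ on $[0,1]^d$ within
$\varepsilon$. One can take the $d$ coordinates as features and use a network
of width $d+1$. Or one can take about $\varepsilon^{-d}$ features whose linear
span already achieves the accuracy, and use width one. It is natural to expect
that a small width must be paid for with many features. Indeed, a first layer
with $k<d$ neurons always identifies some distant points of the cube. For each
target, a linear map of the features has to place all these identifications
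near the level sets of that target.

\medskip
\noindent
\textbf{Aim of the paper.}
We show that the width and the number of features can be small at the same
time. Let
\[
k_m=\max\{m,2\}+1 .
\]
For the ReLU activation, every compact Hausdorff space $X$ of covering
dimension at most $M$, and every compact class $\G\subset C(X;\R^m)$,
Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:main}
E_{(2M+1)k_m,\;k_m}(\G)=0 .
\end{equation}
In particular, $E_{6M+3,\,3}(\G)=0$ for scalar targets. A nonpolynomial
admissible activation needs at most one more neuron. On an arbitrary compact
space, ReLU networks of width $k_m$ with $(2n+1)k_m$ features approximate a
compact class as well as arbitrary continuous functions of $n$ features
(Theorem~\ref{thm:transfer}).

Section~3 shows how little room is left. On $[0,1]^d$ with $m\le d$, ReLU
networks of width $m$ have $E_{n,m}(\mathcal L_m)\asymp n^{-1/d}$. Hence for
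$2\le m\le d$ the width in \eqref{eq:main} is optimal, and one neuron separates
a power rate from error zero. For $d\ge\max\{m,2\}$, no continuous activation
reaches error zero below width $k_m-1$.

Equality \eqref{eq:main} is not a density theorem for one feature map. The
features depend on the accuracy, although their number does not. For Lipschitz
features this is unavoidable: Theorem~\ref{thm:fixed} shows that no finite
family of them on $[0,1]^d$ gives density at a width below $d$. We do not
decide whether the same holds for all continuous features.

\medskip
\noindent
\textbf{Related literature.}
For inputs given by their $d$ Euclidean coordinates, Hanin and Sellke \cite{HS}
placed the minimum ReLU width between $d+1$ and $d+m$. Johnson \cite{John}
extended the lower bound to other activations, and Kidger and Lyons \cite{KL}
proved the upper bound $d+m+2$ for all admissible ones. Cai \cite{Cai} showed
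that width $\max\{d,m\}$ is necessary whatever the activation. Hwang
\cite{Hwang} related the minimum width to approximation by embeddings. Further
topological obstructions were found by Chu and Weinkove \cite{CW} and by Ren
and Lim \cite{RL}. The bound $k\ge d$ in this setting comes from the kernel of
the first layer. That argument no longer applies once nonlinear features are
supplied, and Theorem~\ref{thm:fixed} restores the bound, in the uniform norm,
for any finite number of Lipschitz features.

Kratsios and Bilokopytov \cite{KB} transferred universality to non-Euclidean
spaces through injective feature maps. Their work and \cite{Ism} are the
closest to ours. In both, a universal Euclidean class is applied to the whole
feature vector. We know of no earlier construction for uniform approximation in
which the width is independent of the dimension while the number of
target-independent features is independent of the accuracy.

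Several ingredients of the proofs are classical. Staggering many
decompositions, so that each point is exceptional for few of them, is the idea
behind the theorems of Kolmogorov \cite{Kol} and Ostrand. Polynomials with
successively dominant monomials are familiar from Newton polygons and
patchworking \cite{Viro}. Gluing convex conditions by a partition of unity is
the standard selection argument \cite{Mich}, and finite sets are moved by
shears as in \cite{RR}. Lemma~\ref{lem:radial} is a discrete form of Moreau's
sweeping process \cite{Mor}, and is related to the cutting of small caps in
\cite{HS}. Theorem~\ref{thm:fixed} uses the divergence structure of Jacobian
minors \cite{Ball}.

\section{Approximation with width independent of the dimension}

The features will be the coefficients of a vector polynomial of degree $2M$ in
an auxiliary variable $t$. The first layer evaluates this polynomial at a point
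$t_j$ assigned to the target, and the rest of the network uses only the
direction of the resulting vector. We carry out the construction on polyhedra
and then pass to general spaces.

\subsection{Many maps from one polynomial}

In this subsection $P$ is a finite simplicial complex, identified with its
underlying space. Each vertex $v$ has a colour $q(v)\in\{0,\dots,M\}$, and the
vertices of each simplex have distinct colours. The barycentric subdivision of
a complex of dimension at most $M$ has such a colouring: give each barycentre
the dimension of its face. The \emph{carrier} of a point is the smallest
simplex containing it. A \emph{block} is a nonempty set of consecutive
integers.

\begin{lemma}[Staggered rounding]\label{lem:round}
For every $J\ge1$ there are continuous maps $\pi_1,\dots,\pi_J:P\to P$ such
that, for every $x\in P$,
\begin{itemize}
\item[(i)] all the points $\pi_j(x)$ lie in the carrier of $x$;
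\item[(ii)] $\{1,\dots,J\}$ splits into at most $2M+1$ blocks, and on each
block with more than one element $\pi_j(x)$ is one and the same vertex.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b_v(x)$ be the barycentric coordinates of $x$. Put
\[
\omega_{v,j}(x)=5^{jq(v)}b_v(x),\qquad
a_{v,j}(x)=\Bigl(\omega_{v,j}(x)-\tfrac12\max_w\omega_{w,j}(x)\Bigr)_+ ,
\]
and
\[
\pi_j(x)=\frac{\sum_v a_{v,j}(x)\,v}{\sum_v a_{v,j}(x)} .
\]
The denominator is positive, and $a_{v,j}(x)>0$ implies $b_v(x)>0$. Hence
$\pi_j$ is continuous and satisfies (i).

Fix $x$, and call $v$ \emph{active at $j$} if $a_{v,j}(x)>0$. Let $v$ be active
at $j$ and $v'$ at $j'>j$. Then
\[
\omega_{v,j}(x)>\tfrac12\,\omega_{v',j}(x),\qquad
\omega_{v',j'}(x)>\tfrac12\,\omega_{v,j'}(x).
\]
Multiplying these inequalities and cancelling $b_v(x)b_{v'}(x)$, we get
$5^{(j'-j)(q(v)-q(v'))}<4$. Thus $q(v)\le q(v')$. If $\alpha_j$ and $\beta_j$
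are the least and the greatest colour active at $j$, it follows that
\begin{equation}\label{eq:chain}
\alpha_j\le\beta_j\le\alpha_{j'}\le\beta_{j'}\qquad(j<j').
\end{equation}
The function $j\mapsto\alpha_j+\beta_j$ is therefore nondecreasing, with values
in $\{0,\dots,2M\}$. Take its nonempty level sets as blocks. If $j<j'$ lie in
one block, the four numbers in \eqref{eq:chain} coincide. The carrier of $x$
has exactly one vertex of that colour, and both $\pi_j(x)$ and $\pi_{j'}(x)$
equal this vertex.
\end{proof}

\begin{lemma}[Interpolation of directions]\label{lem:interp}
Let $\tau>1$ and $t_j=\tau^{2j}$. Suppose that $\{1,\dots,J\}$ splits into at
most $L+1$ blocks on each of which the unit vectors $e_1,\dots,e_J\in\R^k$ are
constant. Then there are a polynomial $Q:\R\to\R^k$ of degree at most $L$ and
numbers $\lambda_j>0$ such that
\[
\Bigl|\frac{Q(t_j)}{\lambda_j}-e_j\Bigr|<\frac{2}{\tau-1},
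\qquad j=1,\dots,J.
\]
\end{lemma}

\begin{proof}
Let $j_0<\dots<j_s$, where $s\le L$, be the last elements of the blocks. Put
\[
c_0=1,\qquad c_{i+1}=c_i\tau^{-2j_i-1},\qquad
Q(t)=\sum_{i=0}^s c_it^ie_{j_i}.
\]
The ratio of $c_{i+1}t_j^{i+1}$ to $c_it_j^i$ equals $\tau^{2(j-j_i)-1}$. It is
at least $\tau$ if $j>j_i$, and at most $1/\tau$ if $j\le j_i$. Let $j$ lie in
the block that ends at $j_p$, and set $\lambda_j=c_pt_j^p$. Then
$c_it_j^i\le\tau^{-|i-p|}\lambda_j$ for all $i$, and $e_{j_p}=e_j$. Summing two
geometric series gives the estimate.
\end{proof}

The next proposition is the main step. Its point is that the number of
coefficients does not depend on the number of maps.

\begin{proposition}[Maps that agree at the vertices]\label{prop:sphere}
Let $\gamma_1,\dots,\gamma_J$ be continuous maps from $P$ to the unit sphere of
$\R^k$ such that $\gamma_1(v)=\dots=\gamma_J(v)$ for every vertex $v$. Let
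$0<\eta<1$. Then there are numbers $t_1,\dots,t_J$ and continuous maps
$C_0,\dots,C_{2M}:P\to\R^k$ such that the maps
$Q_j=\sum_{i=0}^{2M}t_j^iC_i$ do not vanish and
\begin{equation}\label{eq:direction}
\Bigl|\frac{Q_j(x)}{|Q_j(x)|}-\gamma_j(\pi_j(x))\Bigr|<\eta,
\qquad x\in P,\quad j=1,\dots,J .
\end{equation}
\end{proposition}

\begin{proof}
For a unit vector $e$ consider the convex cone
\[
\Gamma(e)=\Bigl\{y\ne0:\Bigl|\frac y{|y|}-e\Bigr|<\eta\Bigr\}
=\bigl\{y:\langle y,e\rangle>(1-\eta^2/2)|y|\bigr\}.
\]
It contains every $y$ with $|y-e|<\eta/2$. Take $\tau=1+4/\eta$ and
$t_j=\tau^{2j}$.

Fix $x\in P$. Since the maps $\gamma_j$ agree at the vertices, the sequence
$\gamma_j(\pi_j(x))$ is constant on each block of Lemma~\ref{lem:round}.
Lemma~\ref{lem:interp} gives a polynomial $Q^x$ of degree at most $2M$ such
that
\begin{equation}\label{eq:local}
Q^x(t_j)\in\Gamma\bigl(\gamma_j(\pi_j(x'))\bigr),\qquad j=1,\dots,J,
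\end{equation}
holds for $x'=x$. These are finitely many strict inequalities, so they hold for
all $x'$ in an open neighbourhood $U_x$ of $x$.

Choose a finite subcover $U_{x_1},\dots,U_{x_s}$ and a subordinate partition of
unity $\varphi_1,\dots,\varphi_s$. Let $C_i(x)$ be the coefficient of $t^i$ in
$\sum_\nu\varphi_\nu(x)Q^{x_\nu}(t)$. By \eqref{eq:local}, $Q_j(x)$ is a convex
combination of points of $\Gamma(\gamma_j(\pi_j(x)))$. It therefore belongs to
this cone, which is \eqref{eq:direction}.
\end{proof}

\subsection{Decoding by a narrow network}

On a bounded set, a ReLU neuron can carry a coordinate unchanged, because
$t=(t+B)_+-B$ for large $B$. Networks of width at most $k$ are also closed
under composition with each other and with affine maps. We use both facts
freely.

\begin{lemma}[Normalization without an extra neuron]\label{lem:radial}
For every compact set $K\subset\R^k\setminus\{0\}$ and every $\eta>0$ there is
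a ReLU network $\Theta:\R^k\to\R^k$ of width $k$ such that
$\bigl|\Theta(y)-y/|y|\bigr|<\eta$ on $K$.
\end{lemma}

\begin{proof}
After a dilation we may assume that $1\le|y|\le B$ on $K$. For a unit vector
$\theta$ and $\rho>0$, consider the orthogonal projection onto the half-space
$\{\langle\theta,y\rangle\le\rho\}$. In an orthonormal basis that begins with
$\theta$, it replaces $y_1$ by $\rho-(\rho-y_1)_+$ and keeps the other
coordinates. On a bounded set it is thus one layer of width $k$. It strictly
decreases the norm of every point that it moves, and leaves that norm at least
$\rho$.

Fix $\lambda>1$ and a finite set of unit vectors $\theta$ such that
$\max_\theta\langle\theta,y\rangle\ge|y|/\lambda$ for all $y$. Let $S_\rho$ be
the composition of the corresponding projections, in any order. If
$|S_\rho y|=|y|$, then none of them moves $y$, and hence $|y|\le\lambda\rho$.
Consequently $|y|-|S_\rho y|$ has a positive minimum on the shell
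$\lambda^2\rho\le|y|\le\lambda^3\rho$. Some power of $S_\rho$ therefore maps
the ball of radius $\lambda^3\rho$ into the ball of radius $\lambda^2\rho$.
Apply these powers successively for $\rho=\lambda^I,\lambda^{I-1},\dots,1$,
where $\lambda^I\ge B$, and call the result $\Theta$. Then
$1\le|\Theta(y)|\le\lambda^2$ on $K$.

It remains to control the direction. Regard each projection as a motion with
velocity $-\theta$. During this motion
$\langle\theta,y\rangle\ge\rho\ge\lambda^{-3}|y|$, so the angle $\phi$ between
$\theta$ and $y$ is acute and $\tan\phi\le\sqrt{\lambda^6-1}$. The point
$y/|y|$ moves with speed $\sin\phi/|y|$, while $\log|y|$ decreases at the rate
$\cos\phi/|y|$. The total decrease of $\log|y|$ is at most $\log B$. Hence
\[
\Bigl|\Theta(y)-\frac y{|y|}\Bigr|
\le\lambda^2-1+\sqrt{\lambda^6-1}\,\log B,\qquad y\in K,
\]
and it suffices to take $\lambda$ close to $1$.
\end{proof}

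Arbitrary targets do not agree at the vertices. However, in dimension at least
two they do so after a small perturbation and a homeomorphism of the range, and
the network can undo this homeomorphism.

\begin{proposition}[Finitely many targets on a polyhedron]\label{prop:poly}
Let $P$ be a compact polyhedron of dimension at most $M$, let
$g_1,\dots,g_J\in C(P;\R^m)$, and let $\varepsilon>0$. Then there are a
continuous map $F:P\to\R^{(2M+1)k_m}$ and ReLU networks $\Phi_1,\dots,\Phi_J$
of width $k_m$ such that $\|g_j-\Phi_j\circ F\|<\varepsilon$ for all $j$.
\end{proposition}

\begin{proof}
If $m=1$, append a zero component to each target. We may thus assume that
$m\ge2$ and $k_m=m+1$.

Triangulate $P$ so finely that every $g_j$ oscillates by less than
$\varepsilon/4$ on every simplex. Pass to the coloured barycentric subdivision,
with vertices $v_1,\dots,v_N$. By adding a small piecewise linear map to $g_j$,
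choose $\tilde g_j=(\tilde g_{j,1},\dots,\tilde g_{j,m})$ with
$\|g_j-\tilde g_j\|<\varepsilon/4$ such that the numbers
$\tilde g_{j,2}(v_1),\dots,\tilde g_{j,2}(v_N)$ are distinct.
Lemma~\ref{lem:round}(i) gives
\begin{equation}\label{eq:rounderr}
\|g_j-\tilde g_j\circ\pi_j\|<\varepsilon/2 .
\end{equation}

Choose continuous functions $h_{j,s}:\R\to\R$, with finitely many affine
pieces, such that for $i=1,\dots,N$
\[
h_{j,s}(i)=\tilde g_{j,s}(v_i)\quad(2\le s\le m),\qquad
h_{j,1}\bigl(\tilde g_{j,2}(v_i)\bigr)=\tilde g_{j,1}(v_i)-i .
\]
Let $\Psi_j:\R^m\to\R^m$ first add $h_{j,s}(y_1)$ to $y_s$ for $s=2,\dots,m$,
and then add $h_{j,1}$ of the new second coordinate to $y_1$. This is a
Lipschitz homeomorphism, and
\[
\Psi_j(i,0,\dots,0)=\tilde g_j(v_i).
\]
It is a composition of affine maps and of steps that add $c\,(y_a-b)_+$ to a
coordinate other than $y_a$. On a bounded set each step takes $m$ neurons to
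carry $y$ and one to compute $(y_a-b)_+$. So on any bounded set $\Psi_j$
coincides with a ReLU network of width $m+1$.

The maps $\zeta_j=\Psi_j^{-1}\circ\tilde g_j$ all take the value
$(i,0,\dots,0)$ at $v_i$. Choose $R>\max_j\|\zeta_j\|$ and put
\[
\gamma_j=\Bigl(\zeta_j/R,\ \sqrt{1-|\zeta_j|^2/R^2}\Bigr),\qquad
G_j(y_1,\dots,y_{m+1})=\Psi_j(Ry_1,\dots,Ry_m).
\]
The $\gamma_j$ map $P$ to the unit sphere of $\R^{m+1}$, they agree at the
vertices, and $G_j\circ\gamma_j=\tilde g_j$. Choose $\eta\in(0,1)$ with
$2\eta\operatorname{Lip}(G_j)<\varepsilon/2$ for all $j$.

Apply Proposition~\ref{prop:sphere} and set $F=(C_0,\dots,C_{2M})$. Then
$Q_j=A_j\circ F$ for a linear map $A_j$ into $\R^{m+1}$. Let $\Theta$ be given
by Lemma~\ref{lem:radial} for the compact set $\bigcup_jQ_j(P)$. By
\eqref{eq:direction},
$\|\Theta\circ A_j\circ F-\gamma_j\circ\pi_j\|<2\eta$, and hence
\[
\|G_j\circ\Theta\circ A_j\circ F-\tilde g_j\circ\pi_j\|<\varepsilon/2 .
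\]
On $F(P)$ the map $G_j\circ\Theta\circ A_j$ coincides with a ReLU network
$\Phi_j$ of width $m+1$. Together with \eqref{eq:rounderr}, this proves the
proposition.
\end{proof}

\subsection{Approximation on compact spaces}

\begin{theorem}[Width independent of the dimension]\label{thm:main}
Let $X$ be a compact Hausdorff space of covering dimension at most $M$, let
$\G\subset C(X;\R^m)$ be compact, and let $\sigma$ be ReLU. For every
$\varepsilon>0$ there is a continuous map $F:X\to\R^{(2M+1)k_m}$ such that
every $g\in\G$ is within $\varepsilon$ of some
$H\in\mathcal N^{(k_m,m)}(X,\sigma;F)$.
\end{theorem}

\begin{proof}
Let $g_1,\dots,g_J$ be an $\varepsilon/3$-net of $\G$. There is a finite cover
of $X$ by nonempty open sets $U$ such that every $g_j$ oscillates by less than
$\varepsilon/3$ on each $U$, and no point lies in more than $M+1$ of the sets.
Its nerve $P$ has dimension at most $M$. A subordinate partition of unity,
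taken as barycentric coordinates, defines a continuous map $\kappa:X\to P$.

Choose points $x_U\in U$. Let $\hat g_j:P\to\R^m$ be affine on each simplex,
with value $g_j(x_U)$ at the vertex $U$. Then
$\|g_j-\hat g_j\circ\kappa\|\le\varepsilon/3$. Apply
Proposition~\ref{prop:poly} to the maps $\hat g_j$ with accuracy
$\varepsilon/3$, and compose the resulting feature map with $\kappa$.
\end{proof}

A product of compact metric spaces has dimension at most the sum of the
dimensions of its factors. Theorem~\ref{thm:main} therefore covers the spaces
of \cite[Theorem~3.3]{Ism}, with the same $M$. The next statement needs no
assumption on the dimension.

\begin{theorem}[Comparison with unlimited width]\label{thm:transfer}
Let $X$ be any compact space, let $\G\subset C(X;\R^m)$ be compact, and let
$\sigma$ be ReLU. Then
\[
E_{(2n+1)k_m,\;k_m}(\G)\le E_{n,\infty}(\G),\qquad n\ge1 .
\]
\end{theorem}

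\begin{proof}
Let $a>E_{n,\infty}(\G)$ and let $g_1,\dots,g_J\in\G$ be an $\varepsilon$-net.
There are continuous maps $F_0:X\to\R^n$ and $u_j:\R^n\to\R^m$ with
$\|g_j-u_j\circ F_0\|<a$. Apply Proposition~\ref{prop:poly} to the restrictions
of the $u_j$ to a cube containing $F_0(X)$. For the resulting map $F$ we get
$E(\G;F\circ F_0,k_m)\le a+2\varepsilon$.
\end{proof}

\begin{remark}
On each compact set, the finite-dimensional composition property of order $n$
\cite[Definition~3.1]{Ism} gives $E_{n,\infty}(\G)=0$. Thus, for a compact
class and a prescribed accuracy, the width $n+m+2$ can be replaced by $k_m$.
The new features are continuous functions of the old ones, but they need not
belong to the original feature family.

In \cite{Ism} the last map $T_l$ is linear rather than affine. The two theorems
above also hold under that convention. Since $k_m>m$, an additional layer can
carry the output together with a constant.
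\end{remark}

For scalar targets the construction reduces to a superposition formula with a
single univariate function.

\begin{corollary}[One outer function]\label{cor:formula}
Let $X$ be as in Theorem~\ref{thm:main}, let $\G\subset C(X)$ be compact, and
let $\varepsilon>0$. There is a linear space $V\subset C(X)$ of dimension at
most $6M+3$ such that for every $g\in\G$
\[
\Bigl\|g-\frac{p_2}{p_0}-\psi\Bigl(\frac{p_1}{p_0}\Bigr)\Bigr\|<\varepsilon
\]
for some $\psi\in C(\R)$ and $p_0,p_1,p_2\in V$ with $p_0>0$.
\end{corollary}

\begin{proof}
As above, it suffices to treat finitely many functions $g_j$ on a coloured
complex, each oscillating by less than $\varepsilon/2$ on every simplex. Choose
continuous functions $c$ and $\psi_j$ with $c(v_i)=i$ and
$\psi_j(i)=g_j(v_i)$. Let $\gamma_j$ be the unit vector in the direction of
$(1,\,c,\,g_j-\psi_j\circ c)$. These maps agree at the vertices. The function
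$G_j(y_0,y_1,y_2)=y_2/y_0+\psi_j(y_1/y_0)$ is continuous and homogeneous of
degree zero on $\{y_0>0\}$, and $G_j\circ\gamma_j=g_j$. For small $\eta$,
Proposition~\ref{prop:sphere} therefore gives maps $Q_j$ with positive first
component and $\|G_j\circ Q_j-g_j\circ\pi_j\|<\varepsilon/2$. Let $V$ be
spanned by the components of $C_0,\dots,C_{2M}$.
\end{proof}

\subsection{Other activation functions}

\begin{proposition}[Change of activation]\label{prop:act}
Theorems~\ref{thm:main} and~\ref{thm:transfer} remain true, with the same
number of features, at the following widths:
\begin{itemize}
\item[(i)] $k_m$, if $\sigma$ is a leaky ReLU with slope in $(0,1)$, or if
$\sigma(\lambda t)/\lambda\to t_+$ locally uniformly as $\lambda\to\infty$, as
for softplus, ELU, GELU and SiLU;
\item[(ii)] $k_m+1$, if $\sigma$ is admissible and not a polynomial;
\item[(iii)] $k_m+m+2$, if $\sigma$ is admissible.
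\end{itemize}
\end{proposition}

\begin{proof}
(i) ReLU is a locally uniform limit of iterates or of rescalings of $\sigma$.
Substitute these for every neuron.

(ii) If $\sigma'(t_0)\ne0$, then
$(\sigma(t_0+st)-\sigma(t_0))/(s\sigma'(t_0))\to t$ locally uniformly as
$s\to0$. So a layer with one spare neuron can approximately carry $k_m$
coordinates and apply a step $t\mapsto t+c\,\sigma(at+b)$ to one of them. It
suffices to approximate $t_+$ on $[-B,B]$ by compositions of such steps.

Fix $T,\delta>0$ with $2\delta(T+1)<1$. For a continuous nonpolynomial $\sigma$,
sums $\sum_ic_i\sigma(a_it+b_i)$ are uniformly dense on compact intervals
\cite{Leshno}. Choose one within $\delta$ of $(-t)_+$ on $[-B-1,B+1]$. Let $S$
be the composition of the steps $t\mapsto t+hc_i\sigma(a_it+b_i)$. For small
$h\in(0,1)$, uniform continuity gives $|S-S_0|\le2\delta h$ on this interval,
where $S_0(t)=t+h(-t)_+$. The map $S_0$ is $1$-Lipschitz and preserves
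$[-B,B]$. Hence, by induction, the iterates of $S$ and $S_0$ of order
$\lceil T/h\rceil$ differ by at most $2\delta(T+1)$ on $[-B,B]$. That iterate
of $S_0$ is within $Be^{-T}$ of $t_+$. Take $T$ large and then $\delta$ small.

(iii) Each approximant has the form $u\circ A\circ F$, with $A$ linear and
$u:\R^{k_m}\to\R^m$ continuous. By \cite[Theorem~3.2]{KL}, networks of width
$k_m+m+2$ approximate $u$ uniformly on compact sets. The map $A$ is absorbed
into their first layer.
\end{proof}

\section{Lower bounds}

We now show which parts of Theorem~\ref{thm:main} cannot be improved. Unless
stated otherwise, $X=[0,1]^d$ and $F=(f_1,\dots,f_n)$.

\subsection{Optimality of the width}

\begin{theorem}[ReLU networks of width $m$]\label{thm:lower}
Let $1\le m\le d$ and let $\sigma$ be ReLU. There are constants $c,C>0$,
depending only on $d$, such that
\[
c\,n^{-1/d}\le E_{n,m}(\mathcal L_m)\le C\,n^{-1/d},\qquad n\ge1 .
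\]
Consequently, for $2\le m\le d$, the least $k$ for which
$E_{n,k}(\mathcal L_m)=0$ for some $n$ is exactly $m+1$.
\end{theorem}

\begin{proof}
For the upper bound, take as features a partition of unity whose supports have
diameter $O(n^{-1/d})$. If $\xi_i$ lies in the support of $f_i$, then
$\sum_ig(\xi_i)f_i$ approximates $g\in\mathcal L_m$ within $O(n^{-1/d})$. It is
computed by a network of width $m$.

For the lower bound, fix $F$ and let
$V=\operatorname{span}\{1,x_1,f_1,\dots,f_n\}$. Let $a\ge2$ be the least
integer with $a^d\ge n+3$. Choose $a^d$ points $\xi_i$ in $Y=[1/4,3/4]^d$ at
mutual distances at least $1/(2a)$. Since $\dim V<a^d$, there are numbers
$\mu_i$ with $\sum_i|\mu_i|=1$ and $\sum_i\mu_iv(\xi_i)=0$ for all $v\in V$.
Put
\[
\delta=\frac1{16a},\qquad
h(x)=\sum_i\operatorname{sgn}(\mu_i)\,(\delta-|x-\xi_i|)_+ .
\]
Then $h$ is $1$-Lipschitz, $\|h\|\le\delta$, and $\sum_i\mu_ih(\xi_i)=\delta$.
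Hence
\begin{equation}\label{eq:far}
\max_Y|h-v|\ge\delta\qquad\text{for all }v\in V .
\end{equation}
The map $g(x)=(x_1+h(x),x_2,\dots,x_m)$ belongs to
$(\sqrt m+1)\mathcal L_m$. Networks are closed under multiplication by scalars,
so it suffices to rule out $\|g-H\|<\delta$ for $H=\Phi\circ F$ of width at
most $m$.

Suppose that such an $H$ exists. Then $|H(x)-(x_1,\dots,x_m)|<1/16$, and
therefore
\begin{equation}\label{eq:cubes}
H(X)\supset[\tfrac18,\tfrac78]^m,\qquad
[\tfrac38,\tfrac58]^m\subset H(Y)\subset(\tfrac18,\tfrac78)^m .
\end{equation}
To see that a point $w$ of either closed cube is attained, set the last $d-m$
coordinates equal to $1/2$ and apply Brouwer's theorem to
$x\mapsto x-H(x)+w$, on $[0,1]^m$ or on $[1/4,3/4]^m$ respectively.

Write $\Phi=T_l\circ\sigma\circ\cdots\circ\sigma\circ T_0$ and
$T=T_l\circ\cdots\circ T_0$. Let $\Omega$ be the set of $z\in\R^n$ for which
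all coordinates of $T_i\circ\cdots\circ T_0(z)$ are nonnegative for every
$i<l$. On $\Omega$ we have $\Phi=T$. Outside $\Omega$, the output of some
hidden layer has a zero coordinate. The remaining layers form a map with
finitely many affine pieces. Hence $\Phi(\R^n\setminus\Omega)$ lies in a finite
union $Z$ of hyperplanes of $\R^m$.

By \eqref{eq:cubes} the image of $\Phi$ has interior points, so $T$ is onto. It
follows that every hidden layer has exactly $m$ neurons and that
$T_1,\dots,T_l$ are invertible. Each $T_i\circ\cdots\circ T_0(z)$ is then an
affine function of $T(z)$. Thus $\Omega=T^{-1}(K)$ for a closed set
$K\subset\R^m$. Since $H(X)\subset K\cup Z$, we get $K\supset[1/8,7/8]^m$.

Consider the closed set $Y_0=\{x\in Y:T(F(x))\in K\}$. It is nonempty, because
$H(Y)\not\subset Z$. If $x\in Y_0$, then $T(F(x))=H(x)$ is an interior point of
$K$ by \eqref{eq:cubes}. So $Y_0$ is also open in $Y$, and $Y_0=Y$. Thus
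$H=T\circ F$ on $Y$. The first component of $T\circ F$, minus $x_1$, is then an
element of $V$ that contradicts \eqref{eq:far}.

The last assertion follows from this bound and Theorem~\ref{thm:main}.
\end{proof}

A different activation can save at most one neuron.

\begin{proposition}[Arbitrary activations]\label{prop:any}
Let $\sigma$ be continuous and let $1\le k<\max\{m,2\}\le d$. Then
$E_{n,k}(\mathcal L_m)>0$ for every $n$.
\end{proposition}

\begin{proof}
Every network in question has the form $u\circ f$, where $f=A\circ F$ and
$A:\R^n\to\R^k$ is linear.

Let $k<m$. By the Borsuk--Ulam theorem \cite{Mat}, $f$ identifies two antipodal
points of the sphere inscribed in $[0,1]^m\times\{0\}$. So $u\circ f$ is at
distance at least $1/2$ from the map $x\mapsto(x_1,\dots,x_m)$.

The remaining case is $k=m=1$. Put $\delta=1/(2n+2)$ and
$\xi_i=(1/2,\,2i\delta,\,0,\dots,0)$ for $i=0,\dots,n+1$. Choose $\mu\ne0$ such
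that $\sum_i\mu_iv(\xi_i)=0$ for $v=1,f_1,\dots,f_n$. There is a $1$-Lipschitz
function $h:[0,1]\to[-\delta,\delta]$ with
$h(2i\delta)=\delta\operatorname{sgn}\mu_i$. Let $g(x)=x_1-1/2+h(x_2)$, so that
$g\in2\mathcal L_1$. The sets $\{g\ge\delta\}$ and $\{g\le-\delta\}$ are
connected, since each is a union of segments attached to a face of the cube.
If $\|g-u\circ f\|<\delta$, then $f$ maps them onto disjoint compact intervals.
For a suitable sign and constant $c$, the function $v=\pm(f-c)$ is positive on
the first set and negative on the second. Then $\sum_i\mu_iv(\xi_i)>0$, a
contradiction. Hence $E_{n,1}(\mathcal L_1)\ge\delta/2$.
\end{proof}

\begin{remark}[The number of features]
Let $X$ be the $M$-skeleton of a $(2M+2)$-simplex. By the van Kampen--Flores
theorem \cite{Mat}, every continuous map $X\to\R^{2M}$ identifies two points
of disjoint faces. The distance between such points is bounded below, and a
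truncated distance function separates them. Thus
$E_{2M,\infty}(\mathcal L_1)>0$. In the worst case, therefore, passing from
unlimited width to width three increases the necessary number of features by a
factor of at most three.
\end{remark}

\subsection{One Lipschitz feature map for all accuracies}

The proof of Theorem~\ref{thm:main} uses only finitely many networks, and its
inequalities survive a small uniform perturbation of $F$. On the cube the
features can therefore be taken to be polynomials. For features of this
regularity, the situation changes completely if one map has to serve every
accuracy.

\begin{theorem}[Fixed Lipschitz features]\label{thm:fixed}
Let $F:[0,1]^d\to\R^n$ be Lipschitz, let $1\le k<d$, and put $D=n^k$. For
almost every $c\in\R^{dD}$, the polynomial
\[
g_c(x)=\sum_{i=1}^d\sum_{s=1}^Dc_{is}x_i^s
\]
is not a uniform limit of functions $u\circ A\circ F$, where $A:\R^n\to\R^k$ is
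linear and $u\in C(\R^k)$. In particular, $E(\mathcal L_1;F,k)>0$ for every
continuous activation.
\end{theorem}

\begin{proof}
For $1\le r\le k$, let $W_r$ be the linear span of the forms
$df_{i_1}\wedge\cdots\wedge df_{i_r}$, and let $W_0=\R$. These forms have
coefficients in $L^\infty$, and we identify forms that agree almost everywhere.
We have $\dim W_r\le D$. If $w$ is Lipschitz, $\omega\in W_r$, and $\chi$ is a
smooth $(d-r-1)$-form with compact support in the open cube, then
\begin{equation}\label{eq:parts}
\int dw\wedge\omega\wedge\chi=(-1)^{r+1}\int w\,\omega\wedge d\chi .
\end{equation}
For smooth $w$ and $F$ this is Stokes' theorem. The general case follows by
mollification, since the gradients stay bounded and converge almost everywhere
on the support of $\chi$.

Suppose that $w_\nu=u_\nu\circ A_\nu\circ F\to g_c$ uniformly. We may take the
$u_\nu$ to be smooth. For a given $\nu$, let $\varphi_1,\dots,\varphi_k$ be the
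components of $A_\nu\circ F$. Choose a maximal set $I\subset\{1,\dots,k\}$ for
which
\[
\omega_\nu=\bigwedge_{i\in I}d\varphi_i\ne0 ,
\]
the empty product being $1$. Then $d\varphi_i\wedge\omega_\nu=0$ for every $i$,
and the chain rule gives $dw_\nu\wedge\omega_\nu=0$.

Pass to a subsequence on which $|I|=r$ is constant. Normalize the $\omega_\nu$
in a Euclidean norm on $W_r$. Since this space is finite-dimensional, we may
assume that they converge in $L^\infty$ to a unit vector $\omega\in W_r$. By
\eqref{eq:parts}, $\int w_\nu\,\omega_\nu\wedge d\chi=0$ for every $\chi$.
Passing to the limit and using \eqref{eq:parts} again, we obtain
\begin{equation}\label{eq:wedge}
dg_c\wedge\omega=0 .
\end{equation}

It remains to show that, for almost every $c$, no unit vector $\omega$ of any
$W_r$ satisfies \eqref{eq:wedge}. Fix such a vector. Since $r<d$, there is an
$i$ for which $dx_i\wedge\omega$ is nonzero on a set of positive measure. For
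every nonconstant polynomial $p$, the form $p'(x_i)\,dx_i\wedge\omega$ is then
nonzero as well. Hence the linear map $c\mapsto dg_c\wedge\omega$ has rank at
least $D$.

The map $(c,\omega)\mapsto dg_c\wedge\omega$ is bilinear on a product of
finite-dimensional spaces. So the pairs $(c,\omega)$ that satisfy
\eqref{eq:wedge}, with $\omega$ in the unit sphere of $W_r$, form a real
algebraic set. The sphere has dimension at most $D-1$, and the fibres over it
have dimension at most $dD-D$. The set thus has dimension at most $dD-1$. Its
projection to $\R^{dD}$ is semialgebraic of dimension at most $dD-1$
\cite{BCR}, and therefore has measure zero. Taking the union over
$r=0,\dots,k$ proves the first assertion. The second follows because a nonzero
multiple of $g_c$ lies in $\mathcal L_1$.
\end{proof}

\begin{remark}
The coordinate features give density for scalar ReLU networks of width $d+1$
\cite{HS}. Thus no finite supply of Lipschitz features, such as polynomials,
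Fourier features or the outputs of a frozen ReLU network, lowers the minimum
width for density by more than one. On the other hand, for $d\ge4$ the infimum
of $E(\mathcal L_1;F,3)$ over Lipschitz maps $F:[0,1]^d\to\R^{6d+3}$ is zero
for ReLU, and it is not attained.
\end{remark}

\section{Discussion and Outlook}

The dimension of the input space plays two different roles for deep narrow
networks. For a compact class and a prescribed accuracy, it has to be paid for
only in the number of features, and ReLU networks of width $\max\{m,2\}+1$ are
enough. If one Lipschitz feature map on a cube has to serve all accuracies, the
dimension is also a lower bound for the width.

Three questions remain open. The first is whether width two can replace width
three for scalar targets. The second is whether Theorem~\ref{thm:fixed} holds
for arbitrary continuous features. Theorem~\ref{thm:main} shows that, for
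$k\ge3$ and $n\ge6d+3$, no error bound on $\mathcal L_1$ that is uniform in $F$
can prove this. The third concerns size. Our construction uses weights that
grow exponentially with the cardinality of an $\varepsilon$-net of the class,
and we have not estimated its depth. It would be of interest to know how much
of this cost is forced by the small width.

\end{document}
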